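\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks

\begin{document}
\title{\bf An elementary proof of large-time null controllability for one-dimensional quasilinear parabolic equations with multiplicative controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Huang, Lei, Ma and Yin on the equation $y_t-(a(y)y_x)_x=1_\omega u(g(y)-\theta)$ in $(0,1)$ with zero boundary values: every initial state in $H^1_0(0,1)$ can be steered to zero in a sufficiently long time. Here $a$ is Lipschitz and lies between two positive constants, $g$ is locally Lipschitz with $g(0)=0$, the set $\omega$ has positive measure, and $\theta$ is bounded and measurable, with $|\theta|$ bounded away from zero on $\omega$. The control is a sum of short pulses, each found by solving a finite linear system, and it is smooth in time. The proof rests on energy estimates and Lagrange interpolation. It uses no Carleman inequality, no fixed point argument and no earlier controllability result.
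\end{abstract}

\section{Introduction and main results}
The subject of this paper is the control system
\begin{equation}\label{1.1}
\left\{\begin{array}{ll}
y_{t}-(a(y)y_x)_x=1_\omega u(g(y)-\theta), &(x,t)\in Q_T,
\\[2mm]
y(0,t)=y(1,t)=0, &t\in(0,T),
\\[2mm]
y(x,0)=y_0(x), &x\in(0,1),
\end{array}\right.
\end{equation}
posed in $Q_T=(0,1)\times(0,T)$. The control $u$ acts on a measurable set $\omega\subset(0,1)$ of measure $|\omega|>0$, and the goal is to reach $y(\cdot,T)=0$. For the diffusion coefficient we require constants $\rho,\kappa,M>0$ such that
\begin{equation}\label{1.2}
\rho\le a(r)\le\kappa,\qquad |a(r)-a(r')|\le M|r-r'|\qquad\forall r,r'\in\mathbb R.
\end{equation}
Solutions are taken in the space
$$
W_T=H^1(0,T;L^2(0,1))\cap L^2(0,T;H^2(0,1)\cap H^1_0(0,1))\subset C([0,T];H^1_0(0,1)).
$$
In particular, they are bounded.

Most earlier work on quasilinear equations concerns additive controls, that is, the system
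\begin{equation}\label{1.3}
\left\{\begin{array}{ll}
y_{t}-(a(y)y_x)_x=1_\omega u, &(x,t)\in Q_T,
\\[2mm]
y(0,t)=y(1,t)=0, &t\in(0,T),
\\[2mm]
y(x,0)=y_0(x), &x\in(0,1),
\end{array}\right.
\end{equation}
with a smoother coefficient $a$. In \cite{Be}, Beceanu obtained null controllability for small data from a Carleman inequality and a fixed point theorem. In \cite{FNNV}, the fixed point is replaced by Liusternik's inverse function theorem. Several space dimensions are treated in \cite{LZ}, and a quantitative comparison between the quasilinear and the linear control problems is given in \cite{KLZ}.

Multiplicative controls are the subject of the monograph \cite{K}; the term $u(y-\theta)$, which comes from Newton's law of cooling, is studied in \cite{LLG}. In \cite{HLMY}, Huang, Lei, Ma and Yin established the large-time null controllability of (\ref{1.1}). They first prove decay of the free solution in $L^\infty$ and in $H^1$, and a maximum modulus estimate by De Giorgi iteration. They then rework the argument of \cite{Be} (Carleman inequality, penalized optimal control, higher order estimates and Kakutani's theorem) to obtain a bounded additive control $v$. Finally, they set $u=v/(g(y)-\theta)$. This is the only earlier argument for (\ref{1.1}) known to us. The later paper \cite{Liu} concerns the different case $g(y)=y$, $\theta=0$, with a moving control region.

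We work directly on (\ref{1.1}). A short pulse nearly cancels the first $N$ Fourier coefficients of the state, the remaining ones decay by themselves, and the step is repeated with a larger $N$. This alternation is due to Lebeau and Robbiano \cite{LR}. For linear equations, measurable control sets are treated in \cite{AEWZ}, and sequences of impulse controls are used in \cite{PWX, BP}. Absorbing a quadratic error in a time iteration is also a known idea; see \cite{ACU}, and Marbach's formulation \cite{Mar} of the method of Liu, Takahashi and Tucsnak \cite{LTT}. The closest construction is that of Xiao and Zhang \cite{XZ}. Building on Xiang's low-frequency feedbacks \cite{X}, they control the cubic Ginzburg--Landau equation from measurable sets, and they mention quasilinear equations as a possible extension.

Two observations make this scheme short for (\ref{1.1}). First, the quasilinear term perturbs each Fourier coefficient by at most a constant times $\sup_t\|y(t)\|_{L^2}^2$, and the high frequencies are damped by the energy inequality of the nonlinear equation itself. Hence the iteration only has to follow the $L^2$-norm of the state. Second, a short pulse essentially sees only a time average of $\theta$, so we never divide by $g(y)-\theta$.

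We prove the following two results.

\begin{theorem}\label{T1}
Suppose that $a$ satisfies (\ref{1.2}), that $g:\mathbb R\to\mathbb R$ is locally Lipschitz with $g(0)=0$, and that $\theta\in L^\infty((0,1)\times\mathbb R^+)$ satisfies
\begin{equation}\label{1.4}
|\theta(x,t)|\ge\theta_0>0\quad\mbox{a.e. in}\ \omega\times(0,+\infty).
\end{equation}
Then to each $y_0\in H^1_0(0,1)$ there correspond a time $T>0$ and a control
$$
u\in C^\infty([0,T];L^\infty(0,1))\subset L^\infty(Q_T)\cap H^1(0,T;L^2(0,1))
$$
for which (\ref{1.1}) has a unique solution $y\in W_T$, and $y(\cdot,T)=0$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose that $a$ satisfies (\ref{1.2}). Then to each $y_0\in H^1_0(0,1)$ there correspond $T>0$ and $u\in C^\infty([0,T];L^\infty(0,1))$ for which the solution of (\ref{1.3}) vanishes at time $T$.
\end{theorem}

\begin{remark}
These statements contain Theorems 1.1 and 1.2 of \cite{HLMY}, where $\omega$ is open, $a\in C^2(\mathbb R)$ has bounded first and second derivatives, and the control lies in $L^\infty(Q_T)\cap H^1(0,T;L^2(0,1))$. As there, $g$ may grow arbitrarily fast. We do not consider the time optimal control problem, which is also studied in \cite{HLMY}.
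\end{remark}

\begin{remark}
When $\theta$ is only measurable, the formula $u=v/(g(y)-\theta)$ of \cite{HLMY} gives a bounded control, but not the stated $H^1$ regularity in time. For example, let $g=0$, and let $\theta=\theta(t)\in\{-1,1\}$ take each value on a set of positive measure in every interval. If $u$ and $v=-\theta u$ are both continuous in time with values in $L^2(\omega)$, then $u+v$ and $u-v$ each vanish on a dense set of times, so $u=v=0$ on $\omega$. The proof below covers such $\theta$.
\end{remark}

Section 2 contains the solvability of (\ref{1.1}) and two energy estimates. In Section 3 we construct one pulse and estimate its cost and its effect. In Section 4 we put the pulses together.

\section{Estimates for the state equation}
We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(0,1)$. Let $e_j(x)=\sqrt2\sin j\pi x$. Let $P_N$ be the orthogonal projection onto $V_N=\mathrm{span}\{e_1,\dots,e_N\}$, with $P_0=0$. Put $A(r)=\int_0^ra(\sigma)d\sigma$.

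In Sections 2 and 3 we assume, besides the hypotheses of Theorem \ref{T1}, that $g$ is bounded and has a global Lipschitz constant $L$. A truncation will remove this assumption in Section 4. Set
$$
B=\sup_{\mathbb R}|g|+\|\theta\|_{L^\infty},\qquad m=\tfrac12\theta_0|\omega|^{1/2}.
$$
The letters $C,C_0$ stand for positive constants that depend only on $\rho,\kappa,M,L,B,m$; the value of $C$ may change from line to line.

The first lemma is classical, and we include a proof for completeness. It applies equally with any initial time.

\begin{lemma}\label{L21}
For all $T>0$, $y_0\in H^1_0(0,1)$ and $u\in L^\infty(Q_T)$, problem (\ref{1.1}) has a unique solution in $W_T$. Uniqueness also holds when $g$ is only locally Lipschitz.
\end{lemma}
{\bf Proof.} \ Write $f(y)=1_\omega u(g(y)-\theta)$. For $z=A(y)$ the equation reads $z_t=a(y)(z_{xx}+f(y))$. Define Galerkin approximations $z_n(t)\in V_n$ by
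$$
z_n'=P_n\big[a(y_n)\big((z_n)_{xx}+f(y_n)\big)\big],\qquad y_n=A^{-1}(z_n),\qquad z_n(0)=P_nA(y_0).
$$
Testing with $-(z_n)_{xx}$ gives
$$
\frac{d}{dt}\|(z_n)_x\|^2+\rho\|(z_n)_{xx}\|^2\le\kappa B^2\|u\|_{L^\infty(Q_T)}^2.
$$
Together with the equation, this shows that $z_n$ exists on $[0,T]$ and is bounded in $W_T$. A subsequence converges to some $z$, weakly in $W_T$ and strongly in $L^2(Q_T)$. Since $a$ and $g$ are bounded and Lipschitz, we may pass to the limit, and $y=A^{-1}(z)$ solves (\ref{1.1}). It belongs to $W_T$ because $|y_t|\le|z_t|/\rho$, $|y_{xx}|\le C(|z_{xx}|+z_x^2)$ and $\|z_x^2\|\le\|z_x\|\|z_{xx}\|$.

Let $d$ be the difference of two solutions, and let $-\phi_{xx}=d$ with $\phi(t)\in H^1_0(0,1)$. Both solutions are bounded, so $g$ is Lipschitz on their ranges. Testing the equation for $d$ with $\phi$ gives, for some constant $K$,
$$
\frac12\frac{d}{dt}\|\phi_x\|^2+\rho\|d\|^2\le K\|d\|\|\phi_x\|.
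$$
Young's and Gronwall's inequalities yield $d=0$. \hfill$\Box$

\begin{proposition}\label{P21}
Let $y$ be the solution of Lemma \ref{L21}, and let $0\le s\le t\le T$. Then
\begin{equation}\label{2.1}
\|y(t)\|_p\le\|y(s)\|_p+B\int_s^t\|u(\sigma)\|_\infty d\sigma\qquad\mbox{for}\ p=2\ \mbox{and}\ p=\infty.
\end{equation}
If $u=0$ on $(s,t)$, then for every integer $N\ge0$,
\begin{equation}\label{2.2}
\|y(t)\|\le e^{-\rho(N+1)^2(t-s)}\|y(s)\|+\max_{s\le\sigma\le t}\|P_Ny(\sigma)\|.
\end{equation}
\end{proposition}
{\bf Proof.} \ For an even integer $p$, multiplying the equation by $y^{p-1}$ gives
$$
\frac1p\frac{d}{dt}\|y\|_p^p+(p-1)\int_0^1a(y)y^{p-2}y_x^2\,dx\le B\|u\|_\infty\|y\|_p^{p-1}.
$$
Dropping the integral, we obtain (\ref{2.1}) for even $p$, and then for $p=\infty$ in the limit. If $u=0$, the case $p=2$ and Parseval's identity give
$$
\frac{d}{dt}\|y\|^2\le-2\rho\|y_x\|^2\le-2\rho(N+1)^2\big(\|y\|^2-\|P_Ny\|^2\big).
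$$
Integrating this inequality and taking square roots proves (\ref{2.2}). \hfill$\Box$

\section{$L^\infty$-cost and effect of one pulse}
The following fact will be used twice, first in space and then in time.

\begin{lemma}\label{L31}
Let $F\subset\mathbb R$ be compact, and let $d_1,d_2,\dots$ be a finite or infinite sequence of positive numbers with $\sum d_k<|F|$. Then there are points $s_1,s_2,\dots$ in $F$ such that $s_{k+1}-s_k\ge d_k$ for each term $d_k$.
\end{lemma}
{\bf Proof.} \ Take $s_1=\min F$ and $s_{k+1}=\min\big(F\cap[s_k+d_k,\infty)\big)$. If this set were empty, the intervals $[s_i,s_i+d_i)$, $i\le k$, would cover $F$, contrary to $\sum d_k<|F|$. \hfill$\Box$

\vskip2mm
The next lemma provides the spatial profile of a pulse. The estimate (\ref{3.1}) in its proof is a classical inequality of Remez--Tur\'an type; see \cite{N} for much more general results.

\begin{lemma}\label{L32}
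Let $\|h\|_\infty\le B$ and $\|h\|\ge m$. For every $N\ge1$ and $z\in L^2(0,1)$ there is $w\in L^\infty(0,1)$ such that
$$
P_N(hw)=P_Nz,\qquad\|w\|_\infty\le e^{CN}\|z\|.
$$
\end{lemma}
{\bf Proof.} \ We first show that
\begin{equation}\label{3.1}
\|p\|_\infty\le e^{CN}\|hp\|\qquad\forall p\in V_N.
\end{equation}
Let $\mu=m^2/(4B^2)$ and $E=\{|h|\ge m/2\}$. From $m^2\le m^2/4+B^2|E|$ we get $|E|\ge3\mu$. By Chebyshev's inequality, $|hp|\le\|hp\|/\sqrt\mu$ outside a set of measure at most $\mu$. Hence the compact set
$$
F=\{x\in[0,1];\ |p(x)|\le K\},\qquad K=\frac{2\|hp\|}{m\sqrt\mu},
$$
has measure at least $2\mu$. Put $n=2N$. By Lemma \ref{L31}, $F$ contains points $x_0<\dots<x_n$ with gaps at least $\mu/n$. The numbers $\zeta_j=e^{i\pi x_j}$ then satisfy
$$
|\zeta_j-\zeta_l|\ge2|x_j-x_l|\ge2\mu|j-l|/n.
$$
Now $p(x)=e^{-iN\pi x}q(e^{i\pi x})$ for a polynomial $q$ of degree at most $n$. Lagrange's formula for $q$ at the nodes $\zeta_j$ gives
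$$
\|p\|_\infty\le K\sum_{j=0}^n\prod_{l\ne j}\frac{2}{|\zeta_j-\zeta_l|}
\le K\sum_{j=0}^n\frac{(n/\mu)^n}{j!\,(n-j)!}
=K\frac{(2n/\mu)^n}{n!}\le K\Big(\frac{2e}{\mu}\Big)^n,
$$
which proves (\ref{3.1}).

Since $(P_N(h^2p),p)=\|hp\|^2$ for $p\in V_N$, the map $p\mapsto P_N(h^2p)$ is injective on $V_N$ by (\ref{3.1}), and so it is onto. Choose $p\in V_N$ with $P_N(h^2p)=P_Nz$. Then
$$
\|p\|_\infty^2\le e^{2CN}\|hp\|^2=e^{2CN}(z,p)\le e^{2CN}\|z\|\|p\|_\infty,
$$
and $w=hp$ has the required properties. \hfill$\Box$

\vskip2mm
Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral $1$. For $s\ge0$ and $\tau>0$, define
\begin{equation}\label{3.2}
\chi_{s,\tau}(t)=\frac1\tau\chi\Big(\frac{t-s}{\tau}\Big),\qquad
h_{s,\tau}(x)=1_\omega(x)\int_s^{s+\tau}\chi_{s,\tau}(t)\theta(x,t)\,dt.
\end{equation}
Note that $\|h_{s,\tau}\|_\infty\le B$. By a pulse we mean a control of the form $\chi_{s,\tau}(t)w(x)$.

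\begin{proposition}\label{P31}
There is a constant $C_0$ with the following property. Let $N\ge1$ and $\|h_{s,\tau}\|\ge m$. Let the state $y(s)\in H^1_0(0,1)$ be given, and put $\varepsilon=\|y(s)\|$. Then there is $w$ with
\begin{equation}\label{3.3}
\|w\|_\infty\le e^{C_0N}\varepsilon
\end{equation}
such that the solution starting from $y(s)$ at time $s$, with the control $u=\chi_{s,\tau}w$, satisfies
\begin{equation}\label{3.4}
\|y(t)\|\le e^{C_0N}\big(\varepsilon+\tau+e^{-\rho N^2(t-s-\tau)}\big)\,\varepsilon\qquad\forall t\ge s+\tau.
\end{equation}
\end{proposition}
{\bf Proof.} \ Take $w$ from Lemma \ref{L32} with $h=h_{s,\tau}$ and $z=y(s)$. Put $D=\varepsilon+(1+B)\|w\|_\infty$. By that lemma and (\ref{2.1}),
\begin{equation}\label{3.5}
D\le e^{CN}\varepsilon,\qquad\|w\|_\infty\le D,\qquad\|y(t)\|\le D\quad\forall t\ge s.
\end{equation}

Write $A(r)=a(0)(r+b(r))$. By (\ref{1.2}), $|b(r)|\le Mr^2/(2\rho)$. Since $|e_j|\le\sqrt2$, it follows that
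\begin{equation}\label{3.6}
|(b(y),e_j)|\le\frac M\rho\|y\|^2.
\end{equation}
For $1\le j\le N$, let $c_j=(y,e_j)$ and $\lambda_j=a(0)\pi^2j^2$. We have $(a(y)y_x)_x=(A(y))_{xx}$, and $A(y)$ vanishes at $x=0,1$. Two integrations by parts therefore give
$$
c_j'+\lambda_jc_j=-\chi_{s,\tau}\,(1_\omega w\theta,e_j)+\chi_{s,\tau}\,(1_\omega wg(y),e_j)-\lambda_j(b(y),e_j).
$$
By the choice of $w$, the initial value is
$$
c_j(s)=(h_{s,\tau}w,e_j)=\int_s^{s+\tau}\chi_{s,\tau}(\sigma)\,(1_\omega w\theta(\sigma),e_j)\,d\sigma.
$$
Solving this scalar equation, we find for $t\ge s+\tau$ that
\begin{align*}
c_j(t)={}&\int_s^{s+\tau}\big(e^{-\lambda_j(t-s)}-e^{-\lambda_j(t-\sigma)}\big)\chi_{s,\tau}(\sigma)\,(1_\omega w\theta(\sigma),e_j)\,d\sigma
\\
&+\int_s^{s+\tau}e^{-\lambda_j(t-\sigma)}\chi_{s,\tau}(\sigma)\,(1_\omega wg(y(\sigma)),e_j)\,d\sigma
\\
&-\int_s^t\lambda_je^{-\lambda_j(t-\sigma)}(b(y(\sigma)),e_j)\,d\sigma.
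\end{align*}
We bound the absolute values of the three integrals by means of (\ref{3.5}). The first is at most $\lambda_j\tau BD$, since the two exponentials differ by at most $\lambda_j\tau$. The second is at most $LD^2$, since $|g(y)|\le L|y|$. The third is at most $MD^2/\rho$ by (\ref{3.6}), since its kernel has integral at most $1$. Summing over $j\le N$, we get
$$
\|P_Ny(t)\|\le CN^3(\tau+D)D\qquad\forall t\ge s+\tau.
$$
The control vanishes after time $s+\tau$, so (\ref{2.2}) applies on $[s+\tau,t]$ and gives
$$
\|y(t)\|\le e^{-\rho N^2(t-s-\tau)}D+CN^3(\tau+D)D.
$$
As $D\le e^{CN}\varepsilon$, both (\ref{3.3}) and (\ref{3.4}) hold for a suitable $C_0$. \hfill$\Box$

\section{Proofs of Theorems 1.1 and 1.2}
{\bf Proof of Theorem \ref{T1}.} \ Let $R=\|y_0\|_\infty+1$, and replace $g(r)$ by $g(\max\{-R,\min\{r,R\}\})$. This function is bounded and Lipschitz, so Sections 2 and 3 apply. We shall check at the end that $|y|\le R$.

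\vskip1mm
{\it Step 1. The waiting time.} Put $\delta_k=e^{-\rho k^4}$. Fix $k_0\ge1$ so large that
\begin{equation}\label{4.1}
3e^{C_0k^3}\delta_k\le\delta_k^{1/2},\qquad\delta_k^{3/2}\le\delta_{k+1}\qquad\forall k\ge k_0,
\end{equation}
\begin{equation}\label{4.2}
\sum_{k\ge k_0}(\delta_k+k^{-2})<\frac12,\qquad B\sum_{k\ge k_0}e^{C_0k^3}\delta_k\le1.
\end{equation}
Then fix $T_0>0$ with $e^{-\rho T_0}\|y_0\|\le\delta_{k_0}$, and let $T=T_0+1$.

\vskip1mm
{\it Step 2. The times of the pulses.} Lebesgue's differentiation theorem, applied to the $L^2(0,1)$-valued function $t\mapsto\theta(t)$, states that for a.e. $s$,
$$
\frac1\tau\int_s^{s+\tau}\|\theta(t)-\theta(s)\|\,dt\to0\qquad\mbox{as}\ \tau\to0^+.
$$
Hence, by (\ref{3.2}) and (\ref{1.4}), $\|h_{s,\tau}\|\to\|1_\omega\theta(s)\|\ge2m$ for a.e. $s$. The sets
$$
G_n=\{s\in[T_0,T];\ \|h_{s,\tau}\|\ge m\ \mbox{for all}\ \tau\in(0,1/n]\}
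$$
therefore increase to a set of measure $1$. They are compact, because $s\mapsto h_{s,\tau}$ is continuous in $L^2(0,1)$ for each $\tau$. Fix $n$ with $|G_n|\ge1/2$. By Lemma \ref{L31} and (\ref{4.2}), there are times $t_k\in G_n$, $k\ge k_0$, such that
$$
t_{k+1}-t_k\ge\delta_k+k^{-2}.
$$
They increase to a limit $t_\infty\le T$. With $\tau_k=\delta_k/n$ we have
\begin{equation}\label{4.3}
\|h_{t_k,\tau_k}\|\ge m,\qquad\tau_k\le\delta_k,\qquad e^{-\rho k^6(t_{k+1}-t_k-\tau_k)}\le\delta_k.
\end{equation}

\vskip1mm
{\it Step 3. The iteration.} Take $u=0$ on $[0,t_{k_0}]$ and on $[t_\infty,T]$. Successively for $k\ge k_0$, take $u=\chi_{t_k,\tau_k}w_k$ on $[t_k,t_{k+1}]$, where $w_k$ is given by Proposition \ref{P31} for the state $y(t_k)$ and $N=k^3$. Write $\varepsilon_k=\|y(t_k)\|$.

By (\ref{2.2}) with $N=0$, we have $\varepsilon_{k_0}\le e^{-\rho T_0}\|y_0\|\le\delta_{k_0}$. If $\varepsilon_k\le\delta_k$, then (\ref{3.4}), (\ref{4.3}) and (\ref{4.1}) give
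$$
\varepsilon_{k+1}\le3e^{C_0k^3}\delta_k\varepsilon_k\le\delta_k^{1/2}\varepsilon_k\le\delta_{k+1}.
$$
By induction, for all $k\ge k_0$,
\begin{equation}\label{4.4}
\varepsilon_k\le\delta_k\qquad\mbox{and}\qquad
\varepsilon_k\le\prod_{k_0\le i<k}\delta_i^{1/2}=\exp\Big(-\frac{\rho k^5}{10}+O(k^4)\Big).
\end{equation}

\vskip1mm
{\it Step 4. Conclusion.} Fix an integer $l\ge0$. For $t\in[t_k,t_{k+1}]$, (\ref{3.3}) and (\ref{4.4}) give
$$
\|\partial_t^lu(t)\|_\infty\le\|\chi^{(l)}\|_\infty\Big(\frac{n}{\delta_k}\Big)^{l+1}e^{C_0k^3}\varepsilon_k
\le\exp\Big(-\frac{\rho k^5}{10}+O(k^4)\Big),
$$
where the implied constant does not depend on $k$. Thus $u$ and all its time derivatives tend to $0$ in $L^\infty(0,1)$ as $t\uparrow t_\infty$, and so $u\in C^\infty([0,T];L^\infty(0,1))$.

For this control, Lemma \ref{L21} provides a solution $y\in W_T$. By uniqueness it agrees on $[0,t_\infty)$ with the one built in Step 3. By continuity, $\|y(t_\infty)\|=\lim\varepsilon_k=0$, and then $y(T)=0$ by (\ref{2.1}). Finally, (\ref{2.1}), (\ref{3.3}), (\ref{4.4}) and (\ref{4.2}) show that for all $t\in[0,T]$,
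$$
\|y(t)\|_\infty\le\|y_0\|_\infty+B\sum_{k\ge k_0}\|w_k\|_\infty
\le\|y_0\|_\infty+B\sum_{k\ge k_0}e^{C_0k^3}\delta_k\le R.
$$
Hence $y$ solves (\ref{1.1}) with the original function $g$. By the last assertion of Lemma \ref{L21}, it is the only solution. \hfill$\Box$

\begin{remark}
The time $T$ is fixed in Step 1, so it depends on $\theta$ and $\omega$ only through $\theta_0$, $\|\theta\|_{L^\infty}$ and $|\omega|$. The bound for $\|u\|_{L^\infty(Q_T)}$ also involves the integer $n$ of Step 2, which reflects how fast $\theta$ oscillates in time.
\end{remark}

\noindent{\bf Proof of Theorem \ref{T2}.} \ Apply Theorem \ref{T1} with $g=0$ and $\theta=-1$. \hfill$\Box$

\end{document}
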